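# The Exact Threshold for Differentially Private Model Selection via Subsampling Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a model selection procedure returns the same model, except with probability $\gamma$, when it is run on a random $q$-fraction of a data set. Smith and Thakurta showed that for $\gamma=1/4$ this model can be released with $(\epsilon,\delta)$-differential privacy if $q=\epsilon/(32\log(1/\delta))$.

We determine the largest rate $q$ at which such a release is possible, including the leading constant. The answer is an explicit function of $\gamma$, the privacy parameters, the failure probability and the number of models, and it covers pure privacy too. Slightly above the threshold, no algorithm succeeds, even with full knowledge of the procedure and unlimited time. Slightly below it, one black-box algorithm succeeds for every procedure, in time polynomial in $1/\gamma$ and $1/q$. The algorithm uses three nested rounds of subsampling, and its analysis rests on a hypercontractive inequality.

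As consequences, we find the exact worst-case factor by which privacy increases the sample complexity of model selection, and we improve both of Smith and Thakurta's bounds for private feature selection with the LASSO.

## 1 Introduction

A model selection procedure $f$ maps a data set to an element of a large finite set $\mathcal R$, for instance the set of features to be used in a regression. The selected model can reveal information about individual records. Since the output is discrete, it cannot be protected by a small perturbation. One can instead try to release it exactly whenever the data determine it clearly.

Smith and Thakurta [15, Theorem 6] gave a general way to do this. If $f$ reproduces $f(\mathcal D)$ with probability $3/4$ on a subsample of rate $q=\epsilon/(32\log(1/\delta))$, their private algorithm outputs $f(\mathcal D)$ with probability $1-3\delta$. The factor $1/q$ is the increase in sample complexity caused by privacy. This paper asks how large $q$ can be, and whether the best rate can be reached efficiently.

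**Our Contributions.** We answer both questions up to a factor $1+o(1)$ in the rate. Nothing is assumed about $f$, and the accuracy guarantee holds for each stable input individually.

**Differential privacy.** A data set $\mathcal D\in U^*$ is a finite multiset of records. The distance between two data sets is the number of insertions and deletions needed to pass from one to the other. Data sets at distance one are *neighbors*. Logarithms are natural, and $k=\log(1/\delta)/\epsilon$.

**Definition 1 ([8, 6]).** An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* if $\Pr[\mathcal A(\mathcal D')\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(\mathcal D)\in\mathcal O]+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and all sets $\mathcal O$ of outputs.

### 1.1 An Optimal Generic Algorithm for Stable Functions

Let $\gamma$ bound the probability that $f$ errs on a subsample, and let $\beta$ be the failure probability allowed to the private algorithm. Put

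$$\lambda=\log\frac1{1-q},\qquad \tau=\max\Big\{\delta,\frac{\beta}{|\mathcal R|}\Big\},\qquad 
\lambda^*=\epsilon\cdot\min\left\{\frac{\log\frac1\gamma}{\log\frac1{\beta\tau}},\ \frac{\log\frac{1-\gamma}{\gamma}}{2\log\frac1\beta}\right\}.\tag{1}$$

For small rates, $\lambda\approx q$. For every fixed $\eta>0$ and all sufficiently small $\tau$, we prove the following.

- If $\lambda\le(1-\eta)\lambda^*$, the stable value of any $f$ can be released privately with $\gamma^{-O(1)}q^{-2}\log(1/\epsilon\tau)$ evaluations of $f$ (Theorem 5).
- If $\lambda\ge(1+\eta)\lambda^*$, there is an $f$ for which private release is impossible (Theorem 7).
- Near the threshold, $\gamma^{-\Omega(1)}$ evaluations are necessary (Proposition 8).

The table lists some cases, with $\epsilon$ fixed and $\tau\to0$. The first row is the setting of [15], where the rate obtained was $1/(32k)$.

| Setting | Threshold $\lambda^*$, up to $1+o(1)$ |
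|---|---|
| $\gamma=1/4$, $\beta=3\delta$ | $(\log 3)/(2k)$ |
| $\gamma=1/4$, $\beta$ constant, $\lvert\mathcal R\rvert\ge1/\delta$ | $(\log4)/k$ |
| $\gamma\to0$, $\beta=\delta$ | $\log(1/\gamma)/(2k)$ |
| $\delta=0$, $\beta$ constant | $\epsilon\log(1/\gamma)/\log\lvert\mathcal R\rvert$ |

The gain over [15] grows without bound as $\gamma$ decreases. At $\gamma=\delta$ the factor $\log(1/\delta)$ disappears.

The result has two limitations. The constants that depend on $\eta$ are very large, so the algorithm is not practical. Also, we determine the exponent of $1/\gamma$ in the number of evaluations only up to a constant factor.

**Technique: Soft distances to stability.** We give every model $r$ a score that plays the role of the distance to a data set on which $r$ is stable. A natural score would minimize over all small sets of deleted records, which is too slow. We replace that minimum by a large negative moment over a random set of deleted records. This score can be estimated by sampling, and it has the right sensitivity.

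The main difficulty is to show that different models cannot all look close. A true distance would give this through the triangle inequality, but two random sets of deletions are far apart. We apply two independent sets of deletions at once and compare them using hypercontractivity.

### 1.2 Sample Complexity of Model Selection and Feature Selection

If a model selection problem can be solved with probability $2/3$ from $n_0$ samples, then by [15] it can be solved privately from $O(kn_0)$ samples. We show that the worst-case factor is exactly $(1+o(1))\,k/\log3$ (Corollary 9).

For $s$-sparse regression with $p$ Gaussian features, [15] gives the sample bounds $O(ks\log p)$ and $O(\max\{s\log p,\,k^2s^4/\log p,\,ks^{3/2}\})$. Our generic algorithm, applied to the ordinary LASSO, needs $O(s(\log p+k))$ samples and polynomial time. When $k=o(\log p)$, it also preserves the constant in the nonprivate LASSO threshold $2s\log p$ (Corollary 10).

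### 1.3 Prior Work on Stability and Black-Box Privacy

The algorithm of [15] combines sample-and-aggregate [13] with propose-test-release [7]. Later methods use larger subsets at a higher computational cost. Kohli and Laskowski [11] and Linder et al. [12] search over all subsets that omit about $k$ records. Afzali et al. [1] extend this approach to vector outputs.

Two papers are closest to ours. Steinke and Steinke [16] save a factor $t$ in sample size using about $e^{O(t)}$ evaluations of an arbitrary function, but they leave computational efficiency open. Brown et al. [4] obtain this tradeoff efficiently for monotone functions, and name efficient algorithms for arbitrary functions as a further goal. Both papers treat numerical outputs, and their bounds on the rate are not tight in the leading constant. We treat exact release of a discrete value, for arbitrary functions, efficiently and with the optimal constant.

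Several of our ingredients have precedents.

- Scoring outputs by distance is the inverse sensitivity method [3].
- Subsampling is known to turn a one-sided privacy guarantee into a two-sided one [9]. The reduction of Rubinstein et al., described in [1], also uses one-sided stability.
- Optimal release probabilities as a function of distance appear in [5] and in Gu and Cai [10], who also discuss logistic release rules.
- Our hypercontractive inequality is of a classical type [2, 14]. We prove the case we need.
- Proposition 8 adapts the hidden-set arguments of [12, 16, 4].

Gu and Cai [10] also give a specialized private LASSO with near-minimax signal strength under boundedness and regularity assumptions. Corollary 10 illustrates our generic theorem and is not claimed to supersede that result.

## 2 Subsampling Stability and Privacy

Let $f:U^*\to\mathcal R$, where $2\le|\mathcal R|<\infty$. We allow $f$ to be randomized, with fresh coins at each evaluation. We write $\mathcal D_q$ for the subsample that keeps each record of $\mathcal D$ independently with probability $q$.

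**Definition 2.** The function $f$ is *$(q,\gamma)$-stable on $\mathcal D$ with value $r$* if $\Pr[f(\mathcal D_q)\ne r]\le\gamma$.

The subsampling stability of [15] is the case $\gamma=1/4$, $r=f(\mathcal D)$. Throughout, we assume

$$0<\epsilon\le1,\qquad 0<\beta\le\tfrac14,\qquad 0\le\delta\le\beta,\qquad 0<\gamma\le1/e,\qquad 0<q<1.$$

We use the notation (1), together with $L=\log(1/\gamma)$ and $L'=\log((1-\gamma)/\gamma)$. Note that $L\ge1$, $L/2\le L'\le L$ and $\tau\le\beta$.

**A First Attempt.** Consider the score $\log\Pr[f(\mathcal D_q)\ne r]$. An inserted record is absent from the subsample with probability $1-q$, so an insertion lowers this score by at most $\lambda$. This is the sensitivity we want. However, an insertion can raise the score by any amount, because $f$ may err whenever the new record is present. Section 2.1 repairs this while changing $\lambda$ only by a factor close to one.

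**Releasing a Value from Distance Proxies.** We first describe how scores are turned into an output. Fix $h,G\ge0$, $H\ge h$ and $M\ge1$, and let $\varphi(x)=1/(1+e^{x-h})$.

**Definition 3.** A vector $z\in[0,H]^{\mathcal R}$ is *admissible* if at most $M$ of its entries are below $H$, and $z_r+z_{r'}\ge2h+2G$ for all $r\ne r'$. For an offset $c\in\{0,\varphi(H)\}$, the *release rule* is
$$P_z(r)=\varphi(z_r)-c,\qquad P_z(\perp)=1-\sum_{r\in\mathcal R}P_z(r).$$

**Proposition 4.** *Let $\kappa,\epsilon_1\in(0,1)$ and suppose $16Me^{-G}\le\kappa$. If $c=0$, suppose also that $8|\mathcal R|e^{2h-H}\le\kappa$.*

1. *For admissible $z$, $P_z$ is a probability distribution and $P_z(\perp)\ge e^{-h}/4$.*
2. *If $z,z'$ are admissible and $\|z-z'\|_\infty\le(1-\kappa)\epsilon_1$, then $P_{z'}(\mathcal O)\le e^{\epsilon_1}P_z(\mathcal O)+2Mc$ for all $\mathcal O$.*

The proof is in Section A.1.

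### 2.1 From Subsampling Stability to Distance Proxies

Fix $\eta\in(0,1)$. Let $\kappa=\eta/50$ and $\mu_0=\kappa^2e^{-1/\kappa}$. Let $a$ be a constant, depending only on $\eta$, such that $a\ge\kappa^{-2}$, $e^{-(a-1)\mu_0}\le\kappa\mu_0/2$, and Lemma 11 below holds. Define

$$\mu=\max\{\mu_0,(1+\kappa)\lambda\},\qquad\rho=1-e^{-\mu},\qquad\xi=e^{-a\mu},\qquad\nu=\frac{q}{(1-\xi)\rho}.$$

We subsample three times, at rates $\nu$, $1-\xi$ and $\rho$, whose product is $q$. Section A.4 checks that $\nu\le1$. For data sets $F$ and $E$, put

$$g_r(F)=\Pr[f(F_\rho)\ne r],\qquad \bar g_r=\max\{g_r,\gamma\},\qquad 
w_r(E)=-\frac1a\log\mathbb E\left[\Big(\frac{\gamma}{\bar g_r(E_{1-\xi})}\Big)^a\right].$$

Then $w_r\in[0,L]$. The proxy for $r$ is $\mathbb E\,w_r(\mathcal D_\nu)$, which the algorithm estimates by sampling. Its remaining parameters are

$$Y=\frac{\epsilon L}{(1-40\kappa)\lambda^*},\qquad h=\log\frac1\beta+3\kappa Y,\qquad G=3\kappa Y,\qquad H=(1-7\kappa)Y,$$

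$$\zeta=\frac{\kappa\epsilon e^{-Y}}{16},\qquad N=\left\lceil\Big(\frac{2\gamma^{-a-1}}{\kappa\mu_0}\Big)^2\right\rceil,\qquad m=\left\lceil\frac{36N^2L^2\log(1/\zeta)}{(\kappa q)^2}\right\rceil.$$

The offset is $c=\varphi(H)$ if $\tau=\delta$, and $c=0$ otherwise.

> **Algorithm 1** $\mathcal A_{nest}$: Nested Subsampling for Stable $f$
>
> 1. Repeat independently $m$ times:
>    - Draw $E\sim\mathcal D_\nu$, and then independent $F_1,\dots,F_N\sim E_{1-\xi}$.
>    - For each $i$, evaluate $f$ on $N$ independent rate-$\rho$ subsamples of $F_i$. Let $\hat g_{r,i}$ be the fraction of results different from $r$.
>    - Set $\hat w_r(E)=-\frac1a\log\big(\frac1N\sum_i(\gamma/\max\{\hat g_{r,i},\gamma\})^a\big)$.
> 2. Let $\hat d_r$ be the average of the $m$ values $\hat w_r$. Set $z_r=\min\{H,\,Y\hat d_r/L\}$.
> 3. If $P_z$ is a probability distribution, output a sample from it. Otherwise output $\perp$.

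A value that $f$ never returned has $\hat d_r=L$ and $z_r=H$. The algorithm therefore stores only the values it has seen.

**Theorem 5.** *For every $\eta\in(0,1)$ there are $C,\tau_0>0$ such that the following holds for every $f$, whenever $\tau\le\tau_0$ and $\lambda\le(1-\eta)\lambda^*$.*

1. *$\mathcal A_{nest}$ is $(\epsilon,\delta)$-differentially private.*
2. *If $f$ is $(q,\gamma)$-stable on $\mathcal D$ with value $r$, then $\mathcal A_{nest}(\mathcal D)=r$ with probability at least $1-\beta$.*
3. *$\mathcal A_{nest}$ evaluates $f$ at most $\gamma^{-C}q^{-2}\log(1/\epsilon\tau)$ times, each time on a data set distributed as $\mathcal D_q$. The remaining work is polynomial in this number and $|\mathcal D|$, plus at most one uniform draw from $\mathcal R$.*

The proof, in Section A.4, relies on the following properties of the proxy. Parts 2 and 3 take the place of the triangle inequality.

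**Lemma 6.** *Under the hypotheses of Theorem 5, with $\tau_0$ small enough, there is $M_0=M_0(\eta)$ such that for all data sets $E$ and $\mathcal D$:*

1. *$|w_r(E+x)-w_r(E)|\le\mu$ for every record $x$ and every $r$.*
2. *$w_r(E)+w_{r'}(E)\ge L'-6\kappa L$ for $r\ne r'$.*
3. *At most $M_0$ values $r$ satisfy $w_r(E)\le(1-5\kappa)L$.*
4. *If $f$ is $(q,\gamma)$-stable on $\mathcal D$ with value $r$, then $\mathbb E\,w_r(\mathcal D_\nu)\le\kappa L$.*

We prove the lemma in Sections A.2 and A.3.

### 2.2 Optimality

**Theorem 7.** *Let $\eta\in(0,1)$, $\tau\le(\epsilon/2)^{33/\eta}$ and $\lambda\ge(1+\eta)\lambda^*$. There is a deterministic $f$ with values in $\mathcal R$ for which no algorithm satisfies parts 1 and 2 of Theorem 5. This holds even if part 2 is required only for $r=f(\mathcal D)$.*

The two terms in (1) come from two obstructions. About $L/\lambda$ insertions can make a value stable that $f$ previously never returned. About $L'/\lambda$ insertions can exchange a stable value with its runner-up.

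**Proposition 8.** *Let $\tau\le(\epsilon/2)^{33}$ and $\lambda\ge\lambda^*/2$. Suppose an algorithm accesses $f$ only by evaluating it on subsets of its input, and satisfies parts 1 and 2 of Theorem 5 for every $f$. Then, for some $f$ and $\mathcal D$, it makes at least $\frac13\gamma^{-1/16}$ evaluations in expectation.*

Both proofs are in Section A.5.

## 3 Private Model Selection and Support Selection

### 3.1 The Worst-Case Cost of Privacy

A *model selection problem* is a family of distributions, each labeled with a correct model from a finite set. An algorithm has error $\gamma$ if, given i.i.d. samples from any member of the family, it returns the correct model with probability at least $1-\gamma$.

**Corollary 9.** *Fix $\epsilon\in(0,1]$, $\gamma\in(0,1/3]$ and $\eta\in(0,1)$. Let $\delta>0$ be sufficiently small and $n_0$ sufficiently large.*

1. *Every problem solvable with error $\gamma$ from $n_0$ samples is solvable with error $\gamma$ and $(\epsilon,\delta)$-differential privacy from at most $(1+\eta)\,n_0k/\log(1/\gamma)$ samples. The nonprivate algorithm is run $O(k^3)$ times.*
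2. *For some such problem, every $(\epsilon,\delta)$-differentially private algorithm with error $\gamma$ needs more than $(1-\eta)\,n_0k/\log(1/\gamma)$ samples.*

### 3.2 Support Selection via the LASSO

Let the records be i.i.d. pairs $(x,y)$ with $x\sim\mathcal N(0,\mathbb I_p)$ and $y=\langle x,\theta^*\rangle+e$. The noise $e$ is independent of $x$ and satisfies $\mathbb E\exp(te)\le\exp(\sigma^2t^2/2)$ for all $t$. The vector $\theta^*$ has at most $s$ nonzero entries, each of magnitude at least a known $\Phi>0$. Up to scaling, this is the stochastic setting of [15].

On a data set of size $n'$, let $f$ return the support of a minimizer of $\frac12\|\mathbf y-X\theta\|_2^2+\Lambda\|\theta\|_1$, where $\Lambda=\Phi n'/8$.

**Corollary 10.** *Let $\epsilon\le1$, and let $\delta>0$ and $1/p$ be below a sufficiently small constant. Applying $\mathcal A_{nest}$ to $f$ gives $(\epsilon,\delta)$-differentially private algorithms with the following guarantees.*

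1. *The support of $\theta^*$ is recovered with probability at least $1-\delta-1/p$ from $n=O\big((s+\sigma^2/\Phi^2)(\log p+k)\big)$ samples, in time polynomial in $n$ and $p$.*
2. *If $s\to\infty$, $\sigma^2/\Phi^2=o(s)$ and $k=o(\log p)$, the support is recovered with probability $1-\delta-o(1)$ from $(2+o(1))\,s\log p$ samples, using $p^{o(1)}$ LASSO computations.*

Both corollaries are proved in Section B.

## A Subsampling Stability and Privacy

### A.1 Proof of Proposition 4

Let $r_1$ minimize $z_r$, and put $W=1-\varphi(z_{r_1})$. Then
$$W\ge\tfrac12\min\{1,e^{z_{r_1}-h}\}\ge\tfrac12e^{-h}.$$
For $r\ne r_1$, admissibility gives both $z_r\ge h+G$ and $z_r\ge2h+2G-z_{r_1}$. Hence
$$\varphi(z_r)\le e^{h-z_r}\le e^{-G}\min\{1,e^{z_{r_1}-h}\}\le2e^{-G}W.$$
Let $J$ be the set of $r$ with $z_r<H$ or $z'_r<H$, taking $z'=z$ for part 1. Since $|J|\le2M$,
$$\sum_{r\in J\setminus\{r_1\}}\varphi(z_r)\le\kappa W/4.\tag{2}$$

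*Part 1.* If $c=\varphi(H)$, the values outside $J$ have probability zero. If $c=0$, their total probability is at most $|\mathcal R|e^{h-H}\le\kappa W/4$. In both cases $P_z(\perp)\ge(1-\kappa/2)W\ge e^{-h}/4$. Also $P_z(r)\ge0$, because $\varphi$ is decreasing.

*Part 2.* Both $\log\varphi$ and $\log(1-\varphi)$ are 1-Lipschitz, and $e^{(1-\kappa)\epsilon_1}-1\le(1-\kappa)(e^{\epsilon_1}-1)$. Therefore
$$|\varphi(z'_r)-\varphi(z_r)|\le(1-\kappa)(e^{\epsilon_1}-1)\min\{\varphi(z_r),1-\varphi(z_r)\}.$$
Summing over $J$ and using (2),
$$P_{z'}(\perp)-P_z(\perp)\le(1-\kappa)(1+\kappa/4)(e^{\epsilon_1}-1)W\le(e^{\epsilon_1}-1)P_z(\perp).$$
If $z'_r=H$, then $P_{z'}(r)\le P_z(r)$. Each of the at most $M$ other values satisfies $P_{z'}(r)\le e^{\epsilon_1}\varphi(z_r)-c\le e^{\epsilon_1}P_z(r)+2c$. Summing over $\mathcal O$ completes the proof. ∎

### A.2 A Hypercontractive Inequality

Let $b=(1+\kappa)/a$, $\alpha_0=1/(1-b)$ and $\alpha=1/\kappa$. Norms are taken with respect to the underlying probability distribution. Note that $\rho\le1-\xi$.

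**Lemma 11.** *If $a$ is sufficiently large in terms of $\kappa$, the following holds for every $\mu\ge\mu_0$. Let $F'$ be a rate-$(1-\xi)$ subsample of a finite set, and let $S$ be a subsample of $F'$ of rate $\rho/(1-\xi)$. Then for every $\psi\ge0$,*
$$\big\|\mathbb E[\psi(F')\mid S]\big\|_\alpha\le\|\psi(F')\|_{\alpha_0}.$$

*Proof.* Choose $a$ so large that, for all $\mu\ge\mu_0$,
$$\xi\le\tfrac12,\qquad 1<\alpha_0\le1+\kappa\mu_0/4,\qquad e^{\kappa a\mu/4}\ge2a\alpha(2e^\mu)^\alpha.\tag{3}$$
Since $\alpha_0\le\alpha$, the inequality tensorizes by Minkowski's inequality [2, 14]. It therefore suffices to treat a set with one element.

Normalize $\mathbb E\psi=1$. Put $y=\xi\psi(\emptyset)\in[0,1]$ and $x=(y-\xi)/(1-\xi)\in[-1,1]$. When the element is kept in $F'$, the function $\psi$ equals $(1-y)/(1-\xi)=1-x$. The variable $Z=\mathbb E[\psi\mid S]$ has mean one. It equals $1-x$ with probability $\rho$, and $1+(e^\mu-1)x$ otherwise.

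*Case 1: $y\le\xi^{\kappa/4}$.* We have $0\le Z\le2e^\mu$ and $\operatorname{Var}Z=(e^\mu-1)x^2\le4e^\mu(y-\xi)^2$. A second-order Taylor bound for $Z^\alpha$ around 1 gives
$$\log\|Z\|_\alpha\le\frac\alpha2(2e^\mu)^{\alpha-2}\operatorname{Var}Z\le\alpha(2e^\mu)^\alpha(y-\xi)^2.$$
Jensen's inequality, under the measure with density $\psi$, gives $\log\|\psi\|_{\alpha_0}\ge b\,\mathbb E[\psi\log\psi]$. The last expectation is the relative entropy of Bernoulli$(y)$ from Bernoulli$(\xi)$, which is at least $(y-\xi)^2/(2\max\{y,\xi\})$. Thus
$$\log\|\psi\|_{\alpha_0}\ge\frac{e^{\kappa a\mu/4}}{2a}(y-\xi)^2,$$
and (3) finishes this case.

*Case 2: $y>\xi^{\kappa/4}$.* Now $0\le x\le y$, so $Z\le1+(e^\mu-1)y$. By convexity in $y$,
$$\|Z\|_\alpha^{\alpha_0}\le1+y(e^{\alpha_0\mu}-1).$$
Since $\alpha_0-1\ge b$, we have $(y/\xi)^{\alpha_0-1}\ge e^{(1+\kappa)(1-\kappa/4)\mu}\ge e^{(1+\kappa/2)\mu}$. Hence
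$$\|\psi\|_{\alpha_0}^{\alpha_0}\ge y(y/\xi)^{\alpha_0-1}+(1-y)^{\alpha_0}\ge1+y\big(e^{(1+\kappa/2)\mu}-\alpha_0\big).$$
Finally, (3) gives $e^{(1+\kappa/2)\mu}-e^{\alpha_0\mu}\ge\kappa\mu/4\ge\alpha_0-1$. ∎

**Lemma 12.** *Fix a data set $E$ and values $r\ne r'$. Suppose that*
$$\Pr[g_r(E_{1-\xi})\le\theta]=e^{-at}\quad\text{and}\quad\Pr[g_{r'}(E_{1-\xi})\le\theta']=e^{-at'}.$$
*Then $\theta^{1-\kappa}e^{(1+\kappa)t'}+(\theta')^{1-\kappa}e^{(1+\kappa)t}\ge1$.*

*Proof.* Regard subsamples as sets of positions of $E$. Draw independent $F,F'\sim E_{1-\xi}$, and let $S$ be a subsample of $F\cap F'$ of rate $\rho/(1-\xi)$. Let $A$ be the event $g_r(F)\le\theta$, and $A'$ the event $g_{r'}(F')\le\theta'$. These events are independent. Write $u_r(S)=\Pr[f(S)\ne r\mid S]\in[0,1]$.

Condition on $F$. Then $S$ is a rate-$\rho$ subsample of $F$, so $\mathbb E[u_r(S)\mid F]=g_r(F)$. Apply Lemma 11 on the set $F$ to the function $\psi(F'\cap F)=\Pr[A'\mid F,\,F'\cap F]$. By Jensen's inequality, $\|\psi\|_{\alpha_0}\le\Pr[A']^{1-b}$. Hölder's inequality now gives
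$$\mathbb E[u_r(S)\mathbf 1_{A'}\mid F]\le\|u_r\|_{1/(1-\kappa)}\,\big\|\mathbb E[\psi\mid S]\big\|_\alpha\le g_r(F)^{1-\kappa}\Pr[A']^{1-b}.$$
Integrate over $A$ and divide by $\Pr[A]\Pr[A']$. This yields
$$\mathbb E[u_r(S)\mid A\cap A']\le\theta^{1-\kappa}\Pr[A']^{-b}=\theta^{1-\kappa}e^{(1+\kappa)t'}.$$
The symmetric bound holds for $r'$. Since $u_r+u_{r'}\ge1$ pointwise, adding the two bounds proves the lemma. ∎

### A.3 Proof of Lemma 6

We need one standard fact.

**Fact 13.** *Let $X_1,\dots,X_n$ be independent. Independently for each $i$, let $Z_i$ equal $X_i$ with probability $\rho$, and a fixed blank symbol otherwise. Then $\operatorname{Var}\mathbb E[u(Z)\mid X]\le\rho\operatorname{Var}u(Z)$ for every bounded $u$.*

For $n=1$, the left side is $\rho^2\operatorname{Var}u(X_1)$, while $\operatorname{Var}u(Z_1)\ge\rho\operatorname{Var}u(X_1)$. The general case follows because the maximal correlation of a product of independent pairs is the largest maximal correlation of a single pair [18].

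*Part 1.* Let $K(F)=(\gamma/\bar g_r(F))^a$. Since $g_r(F+x)\ge e^{-\mu}g_r(F)$, we have $0\le K(F+x)\le e^{a\mu}K(F)$. Moreover,
$$\mathbb EK((E+x)_{1-\xi})=\xi\,\mathbb EK(E_{1-\xi})+(1-\xi)\,\mathbb EK(E_{1-\xi}+x).$$
As $\xi=e^{-a\mu}$, this lies between $e^{-a\mu}$ and $e^{a\mu}$ times $\mathbb EK(E_{1-\xi})$. Taking logarithms proves part 1.

*Part 2.* Let $F\sim E_{1-\xi}$. For each $r$, choose $\theta_r\in[\gamma,1]$ to maximize $(\gamma/\theta)^a\Pr[g_r(F)\le\theta]$. Write
$$x_r=\log(\theta_r/\gamma),\qquad\Pr[g_r(F)\le\theta_r]=e^{-at_r},$$
so that the maximum is $e^{-a(x_r+t_r)}$. Both $x_r$ and $t_r$ are nonnegative. Comparing with $\theta=1$ shows that $x_r+t_r\le L$. Next,
$$e^{-aw_r(E)}=\gamma^a+\int_\gamma^1(\gamma/\theta)^a\Pr[g_r(F)\le\theta]\,\frac{a\,d\theta}{\theta}\le(1+aL)\,e^{-a(x_r+t_r)}.$$
Since $\log(1+aL)/a\le\sqrt{L/a}\le\kappa L$, it follows that
$$x_r+t_r\le w_r(E)+\kappa L.\tag{4}$$

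For $r\ne r'$, put $Q_1=e^{x_r+t_{r'}+2\kappa L}$ and $Q_2=e^{x_{r'}+t_r+2\kappa L}$. The factors $\theta_r^{-\kappa}$ and $e^{\kappa t_r}$ are at most $e^{\kappa L}$, and likewise for $r'$. So Lemma 12 gives
$$Q_1+Q_2\ge1/\gamma.\tag{5}$$
Both $Q_i$ are at least one, so $Q_1Q_2\ge Q_1+Q_2-1\ge e^{L'}$. Taking logarithms and applying (4) proves part 2.

*Part 3.* Call $r$ *close* if $w_r(E)\le(1-5\kappa)L$. By (4), a close value has $x_r+t_r\le(1-4\kappa)L$.

Suppose first that $L\ge1/\kappa$. If two close values had $|t_r-t_{r'}|\le\kappa L$, then $Q_1,Q_2\le e^{(1-\kappa)L}\le1/(e\gamma)$, contradicting (5). All $t_r$ lie in $[0,L]$, so there are at most $1+1/\kappa$ close values.

Suppose now that $L<1/\kappa$. A close value has $\theta_r\le e^{-4\kappa L}\le e^{-4\kappa}$ and $t_r\le1/\kappa$. Hence $\Pr[f(F_\rho)=r]\ge e^{-a/\kappa}(1-e^{-4\kappa})$. These probabilities sum to at most one, so the number of close values is again bounded in terms of $\eta$.

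*Part 4.* Let $F\sim\mathcal D_{\nu(1-\xi)}$. Stability says that $\mathbb Eg_r(F)\le\gamma$. Two applications of Jensen's inequality give
$$\mathbb Ew_r(\mathcal D_\nu)\le\mathbb E\log(\bar g_r(F)/\gamma)\le\log(\mathbb E\bar g_r(F)/\gamma).$$
If $L\ge1/\kappa$, then $\bar g_r\le\gamma+g_r$ bounds the right side by $\log2\le\kappa L$.

If $L<1/\kappa$, then $\lambda\le\lambda^*\le1/(\kappa\log(1/\tau_0))\le\mu_0/2$ for small $\tau_0$. Thus $\rho\le\mu=\mu_0\le\kappa^2\gamma$. Apply Fact 13 to $u_r$, with $X_i$ equal to the $i$th record if it lies in $F$ and blank otherwise. This gives $\operatorname{Var}g_r(F)\le\rho\gamma\le\kappa^2\gamma^2$. Therefore
$$\mathbb E\bar g_r\le\gamma+\mathbb E|g_r-\mathbb Eg_r|\le(1+\kappa)\gamma,$$
and $\log(1+\kappa)\le\kappa L$. ∎

### A.4 Proof of Theorem 5

**The rates.** By the choice of $a$,
$$1-q\ge e^{-\mu/(1+\kappa)}\ge e^{-\mu}(1+\kappa\mu_0/2)\ge e^{-\mu}+\xi.$$
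So $q\le\rho-\xi\le(1-\xi)\rho$, which means $\nu\le1$. We also have
$$\nu\mu\le(1+\kappa)\lambda.\tag{6}$$
This is immediate if $\mu=(1+\kappa)\lambda$. If $\mu=\mu_0$, then $\rho\ge\mu_0(1-\mu_0)$ and $q\le\lambda$ give $\nu\mu\le\lambda/((1-\xi)(1-\mu_0))$. Since $\xi,\mu_0\le\kappa/4$, (6) follows.

**Sampling error.** The map $g\mapsto(\gamma/\max\{g,\gamma\})^a$ is $(a/\gamma)$-Lipschitz on $[0,1]$, with values in $[\gamma^a,1]$. On that interval, $\frac1a\log$ is $1/(a\gamma^a)$-Lipschitz. An average of $N$ independent variables in $[0,1]$ has expected absolute deviation at most $N^{-1/2}$. Hence, for every $E$ and $r$,
$$\mathbb E|\hat w_r(E)-w_r(E)|\le\frac{a/\gamma+1}{a\gamma^a\sqrt N}\le\kappa\mu_0.\tag{7}$$

Let $\bar d_r(\mathcal D)=\mathbb E\hat w_r(\mathcal D_\nu)$. An inserted record enters the outer subsample with probability $\nu$. By Lemma 6(1), (6) and (7),
$$|\bar d_r(\mathcal D+x)-\bar d_r(\mathcal D)|\le\nu(\mu+2\kappa\mu_0)\le(1+2\kappa)(1+\kappa)\lambda.\tag{8}$$

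In each repetition, the vector $(L-\hat w_r)_r$ has at most $N^2$ nonzero entries, so its Euclidean norm is at most $NL$. Thus $\mathbb E\|\hat d-\bar d\|_2\le NL/\sqrt m$, and changing one repetition changes $\|\hat d-\bar d\|_2$ by at most $2NL/m$. By McDiarmid's inequality, with probability at least $1-\zeta$,
$$\|\hat d-\bar d\|_\infty\le\frac{NL}{\sqrt m}\Big(1+\sqrt{2\log(1/\zeta)}\Big)\le\frac{\kappa q}2.$$
Call such a run *accurate*. By (7), an accurate run has $|\hat d_r-\mathbb Ew_r(\mathcal D_\nu)|\le\kappa L$ for all $r$. Accurate runs therefore have four properties.

- (a) Accurate runs on neighbors satisfy $\|\hat d-\hat d'\|_\infty\le(1+5\kappa)\lambda$, by (8).
- (b) $\hat d_r+\hat d_{r'}\ge L'-8\kappa L$ for $r\ne r'$, by Lemma 6(2).
- (c) At most $M=M_0/\kappa$ values have $\hat d_r<(1-7\kappa)L$. Indeed, such a value has $\mathbb Ew_r(\mathcal D_\nu)\le(1-6\kappa)L$. By Markov's inequality, $w_r(\mathcal D_\nu)\le(1-5\kappa)L$ with probability at least $\kappa$. By Lemma 6(3), these probabilities sum to at most $M_0$.
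- (d) A stable value has $\hat d_r\le2\kappa L$, by Lemma 6(4).

**The release parameters.** From (1) and the definition of $Y$,
$$\log\frac1{\beta\tau}\le(1-40\kappa)Y,\qquad 2\log\frac1\beta\le(1-40\kappa)\frac{YL'}L\le\frac{YL'}L-20\kappa Y.\tag{9}$$
Also $\log(1/\tau)\le Y\le20\log(1/\tau)$. By decreasing $\tau_0$, we may therefore assume that $Y$ exceeds any given constant depending on $\eta$.

By (9), $2h+2G\le YL'/L-8\kappa Y\le H$. Together with (b) and (c), this shows that every accurate run produces an admissible $z$. The first inequality in (9) gives
$$c\le e^{h-H}\le\tau e^{-30\kappa Y}.$$
If $c=0$, then $\tau=\beta/|\mathcal R|$, and the same inequality gives $|\mathcal R|e^{2h-H}\le e^{-27\kappa Y}$. So the hypotheses of Proposition 4 hold for large $Y$.

**Privacy.** Put $\epsilon_1=(1-\kappa)\epsilon$. By (a), accurate runs on neighbors $\mathcal D,\mathcal D'$ satisfy
$$\|z-z'\|_\infty\le\frac{(1+5\kappa)(1-50\kappa)}{1-40\kappa}\,\epsilon\le(1-5\kappa)\epsilon\le(1-\kappa)\epsilon_1.$$
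Run the algorithm independently on the two inputs. Applying Proposition 4 whenever both runs are accurate gives
$$\Pr[\mathcal A_{nest}(\mathcal D')\in\mathcal O]\le e^{\epsilon_1}\Pr[\mathcal A_{nest}(\mathcal D)\in\mathcal O]+2Mc+2\zeta.$$
If $\tau=\delta$, then $2Mc+2\zeta\le\delta$ for large $Y$, as required.

Otherwise $c=0$. In an accurate run, every output, including $\perp$, then has probability at least $e^{-Y}/4$. So for nonempty $\mathcal O$,
$$2\zeta=\kappa\epsilon\cdot e^{-Y}/8\le(e^\epsilon-e^{\epsilon_1})\Pr[\mathcal A_{nest}(\mathcal D)\in\mathcal O].$$
In this case the algorithm is $(\epsilon,0)$-differentially private.

**Accuracy.** By (d), a stable value has $z_r\le2\kappa Y$ in an accurate run. The failure probability is at most
$$\zeta+c+e^{2\kappa Y-h}=\zeta+c+\beta e^{-\kappa Y},$$
which is at most $\beta$ for large $Y$.

**Cost.** There are $mN^2$ evaluations. Since $\gamma\le1/e$, both $N$ and $L$ are at most $\gamma^{-O(1)}$. Also $\log(1/\zeta)=O(\log(1/\epsilon\tau))$. Here the constants depend only on $\eta$. To sample from $P_z$, give each observed value the mass $\varphi(z_r)-\varphi(H)$. If $c=0$, also give the mass $|\mathcal R|\varphi(H)$ to a uniform draw from $\mathcal R$. The remaining mass goes to $\perp$. ∎

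### A.5 Proofs of Theorem 7 and Proposition 8

Iterating Definition 1 shows that, for data sets at distance at most $j$,
$$\Pr[\mathcal A(\mathcal D')\in\mathcal O]\le e^{\epsilon j}\big(\Pr[\mathcal A(\mathcal D)\in\mathcal O]+\delta/\epsilon\big).\tag{10}$$

**Claim 14.** *Let $\mathcal D,\mathcal D'$ be at distance $d$. Suppose $\Pr[\mathcal A(\mathcal D)=r]+\delta/\epsilon\le y_1$ and $\Pr[\mathcal A(\mathcal D')\ne r]+\delta/\epsilon\le y_2$, where $y_1,y_2\in(0,1/2)$. Then $\epsilon(d+1)\ge\log(1/(4y_1y_2))$.*

*Proof.* Let $j_i\ge0$ be the largest integer with $e^{\epsilon j_i}y_i<1/2$. If $d\le j_1+j_2$, some data set is within $j_1$ of $\mathcal D$ and within $j_2$ of $\mathcal D'$. On it, (10) gives probability below $1/2$ both to $r$ and to its complement, which is impossible. Hence $d+1\ge(j_1+1)+(j_2+1)$. The claim follows from $\epsilon(j_i+1)\ge\log(1/(2y_i))$. ∎

*Proof of Theorem 7.* Suppose that each of the two functions below has an algorithm satisfying parts 1 and 2. Put $\Delta=2+\log(24/\epsilon^2)$, and note that $\Delta\le8\log(2/\epsilon)\le\frac{8\eta}{33}\log(1/\tau)$.

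*A new value.* Identify $\mathcal R$ with $\{0,\dots,|\mathcal R|-1\}$ and let $U=\mathcal R$. Define $f(S)=\max S$, with $f(\emptyset)=0$. Any data set $\mathcal D$ of zeros is stable with value $0$. So some $r\ne0$ is output on $\mathcal D$ with probability at most $\beta/(|\mathcal R|-1)\le2\tau$.

Insert $d=\lceil L/\lambda\rceil$ copies of $r$ to form $\mathcal D'$. Since $e^{-\lambda d}\le\gamma$, this data set is stable with value $r=f(\mathcal D')$. Apply Claim 14 with $y_1=2\tau+\delta/\epsilon\le3\tau/\epsilon$ and $y_2=\beta+\delta/\epsilon\le2\beta/\epsilon$. Both are below $1/2$, and we obtain
$$\epsilon L/\lambda\ge\log(1/\beta\tau)-\Delta.\tag{11}$$

*A runner-up.* Let $d=\lfloor L'/\lambda\rfloor+1$, so that $e^{-\lambda d}(1-\gamma)<\gamma$. Let $\mathcal D$ consist of $n$ distinct records. Every atom of the distribution of $\mathcal D_q$ has mass at most $\max\{q,1-q\}^n$. For large $n$, we can therefore choose a family $\mathcal B$ of proper subsets of $\mathcal D$ whose mass $\gamma'$ satisfies $\gamma'\le\gamma$ and $e^{-\lambda d}(1-\gamma')\le\gamma$.

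Let $\star$ be a new record. Set $f(S)=1$ if $\star\in S$ or $S\in\mathcal B$, and $f(S)=0$ otherwise. Then $\mathcal D$ is stable with value $f(\mathcal D)=0$. Inserting $d$ copies of $\star$ gives a data set $\mathcal D'$ that is stable with value $f(\mathcal D')=1$. Claim 14 with $y_1=y_2=\beta+\delta/\epsilon$ gives
$$\epsilon L'/\lambda\ge2\log(1/\beta)-\Delta.\tag{12}$$

Divide (11) by $L$ and (12) by $L'\ge L/2$. Since $\log(1/\tau)/L\le\epsilon/\lambda^*$, we get
$$\frac\epsilon\lambda\ge\frac\epsilon{\lambda^*}-\frac{2\Delta}L\ge\Big(1-\frac{16\eta}{33}\Big)\frac\epsilon{\lambda^*}.$$
This implies $\lambda<(1+\eta)\lambda^*$, a contradiction. ∎

*Proof of Proposition 8.* Let $t=\lfloor\epsilon^{-1}\log(\epsilon/(12\tau))\rfloor$. The hypotheses give $t\ge\log(1/\tau)/(2\epsilon)$ and $\lambda\ge\epsilon L/(8\log(1/\tau))$. Hence $\lambda t\ge L/16$.

Choose $q'<q$ with $(1-q')^{-t}\ge\frac23e^{\lambda t}$. Let $\mathcal D$ consist of $n\ge t$ distinct records, with $n$ so large that $\Pr[|\mathcal D_q|<q'n]\le\gamma$. Let $T$ be a uniform $t$-subset of $\mathcal D$. The constant function $0$ is stable everywhere. When the algorithm runs with this function on $\mathcal D\setminus T$, some $r\ne0$ is therefore output with probability at most $2\tau$, averaged over $T$.

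Let $f(S)=r$ if $|S|\ge q'n$, and $f(S)=0$ otherwise. Let $f_T$ agree with $f$ on sets that meet $T$, and be zero on all other sets. On subsets of $\mathcal D\setminus T$, the function $f_T$ is zero. By (10), the algorithm with $f_T$ outputs $r$ on $\mathcal D$ with average probability at most $e^{\epsilon t}\cdot3\tau/\epsilon\le1/4$. With $f$, it does so with probability at least $3/4$.

Couple the two runs using the same coins. They agree unless the run with $f$ queries a set of size at least $q'n$ that misses $T$. That run is independent of $T$, so each query does this with probability at most $(1-q')^t$. Its expected number of queries is thus at least $\frac12(1-q')^{-t}\ge\frac13\gamma^{-1/16}$. ∎

## B Private Model Selection and Support Selection

In both upper bounds we add unused values to $\mathcal R$, if necessary, so that $\tau=\delta$.

### B.1 Proof of Corollary 9

*Part 1.* Let $f$ run the nonprivate algorithm on $n_0$ of its records, chosen and ordered at random. On smaller inputs, $f$ returns a fixed value. Take a small constant $\eta'>0$, and apply Theorem 5 with slack $\eta'$, failure probability $\beta=\gamma/2$ and stability parameter $\gamma'=(1+\eta')\gamma\le1/e$. As $\delta\to0$, the theorem permits
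$$q=(1-\eta'-o(1))\log(1/\gamma')/k.$$

Let $\mathcal D$ consist of $n=\lceil(1+\eta')n_0/q\rceil$ samples, with correct model $r$. The variable $\Pr[f(\mathcal D_q)\ne r\mid\mathcal D]$ has mean at most $\gamma+\Pr[\mathrm{Bin}(n,q)<n_0]=\gamma+o(1)$. By Fact 13, its variance is at most $q=o(1)$. So $f$ is $(q,\gamma')$-stable on $\mathcal D$ with value $r$, with probability $1-o(1)$. The total error is at most $\gamma/2+o(1)$. Choosing $\eta'$ small enough gives the sample bound, and Theorem 5(3) gives the number of runs.

*Part 2.* For $r=1,\dots,\lceil1/\delta\rceil$, let the $r$th distribution put mass $1-\gamma^{1/n_0}\le\log(1/\gamma)/n_0$ on $r$, and the rest on $0$. Returning the maximum of $n_0$ samples has error $\gamma$.

Now take $n\le(1-\eta)n_0k/\log(1/\gamma)$ samples, with $r$ uniform. The number $j$ of nonzero records is independent of $r$, and $j\le(1-\eta/2)k$ with probability $1-o(1)$. On the $n-j$ zeros alone, any algorithm outputs $r$ with average probability at most $\delta$. By (10), a private algorithm succeeds with average probability at most $(2/\epsilon)\delta^{\eta/2}+o(1)=o(1)$. ∎

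### B.2 Proof of Corollary 10

The next lemma is Wainwright's primal-dual argument [17], with the dependence on the confidence level made explicit.

**Lemma 15.** *For each $\eta\in(0,1)$ there is $C_\eta\ge4$ with the following property. Let $\omega\in(0,1)$, and suppose $\log(p/\omega)\ge C_\eta$ and*
$$n'\ge n_0(\omega):=\big((2+\eta)s+C_\eta(1+\sigma^2/\Phi^2)\big)\log(p/\omega).$$
*Then, on $n'$ samples, $f$ returns the support of $\theta^*$ with probability at least $1-\omega$.*

*Proof.* Let $\Gamma$ be the support, $v=\operatorname{sign}(\theta^*_\Gamma)$, $Q=X_\Gamma^TX_\Gamma$ and $\ell=\log(8p/\omega)$. Let $\mathbf e$ be the noise vector, and let $V$ project onto the orthogonal complement of the columns of $X_\Gamma$.

The smallest singular value of $X_\Gamma$ is at least $\sqrt{n'}-\sqrt s-\sqrt{2\ell}$, except with probability $e^{-\ell}$. The sub-Gaussian assumption gives $\|\mathbf e\|_2^2\le8\sigma^2n'$, except with probability $e^{-n'}$. So for large $C_\eta$, except with probability $2e^{-\ell}$,
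$$Q\succeq(1-\eta/8)\,n'\,\mathbb I\quad\text{and}\quad\|\mathbf e\|_2^2\le8\sigma^2n'.\tag{13}$$

Define $\hat\theta_\Gamma=\theta^*_\Gamma+Q^{-1}(X_\Gamma^T\mathbf e-\Lambda v)$, and set $\hat\theta$ to zero outside $\Gamma$. By the optimality conditions, $\hat\theta$ is the unique minimizer if $\operatorname{sign}(\hat\theta_\Gamma)=v$ and
$$\big|X_j^T(X_\Gamma Q^{-1}v+V\mathbf e/\Lambda)\big|<1\quad\text{for all }j\notin\Gamma.$$
Given $X_\Gamma$ and $\mathbf e$ satisfying (13), the expression inside the absolute value is a centered Gaussian. For large $C_\eta$, its variance is at most
$$\frac{s}{(1-\eta/8)n'}+\frac{512\sigma^2}{\Phi^2n'}\le\frac1{2\ell}.$$
Each of these conditions therefore fails with probability at most $2e^{-\ell}$.

For $j\in\Gamma$, put $\Gamma'=\Gamma\setminus\{j\}$. Block inversion gives
$$(Q^{-1}v)_j=(Q^{-1})_{jj}\Big(v_j-X_j^TX_{\Gamma'}(X_{\Gamma'}^TX_{\Gamma'})^{-1}v_{\Gamma'}\Big).$$
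The eigenvalue bound in (13) implies the same bound for $X_{\Gamma'}$, which is independent of $X_j$. Given such an $X_{\Gamma'}$, the subtracted term is a centered Gaussian with variance at most $1/(2\ell)$. So on (13), outside an event of probability $2e^{-\ell}$, we have $\Lambda|(Q^{-1}v)_j|\le\Phi/2$.

Finally, given $X_\Gamma$ satisfying the eigenvalue bound, $(Q^{-1}X_\Gamma^T\mathbf e)_j$ is sub-Gaussian with variance proxy at most $2\sigma^2/n'$. Its magnitude is below $\Phi/2$, except with probability $2e^{-\ell}$. Then $\hat\theta_j$ has the correct sign. The total failure probability is at most $(2+4p)e^{-\ell}\le\omega$. ∎

We apply Theorem 5 with slack $1/2$ and $\beta=\delta$. Then $\lambda^*=L'/(2k)\ge L/(4k)$, so any $\lambda\le L/(8k)$ is permitted.

Suppose $n$ is chosen so that $\Pr[\mathrm{Bin}(n,q)<n_0(\omega)]\le\omega$. By Lemma 15, $f(\mathcal D_q)$ is wrong with overall probability at most $2\omega$. By Markov's inequality, $f$ is $(q,\gamma)$-stable on $\mathcal D$ with the correct value, except with probability $2\omega/\gamma$. The private algorithm thus fails with probability at most $\delta+2\omega/\gamma$.

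*Part 1.* Take $\gamma=1/p$, $\omega=1/(2p^2)$ and $\lambda=\min\{1,\log p/(8k)\}$, and use Lemma 15 with $\eta=1/2$. Then $1/q=O(1+k/\log p)$. By the Chernoff bound, $n=\lceil2n_0(\omega)/q\rceil$ suffices, which is the stated sample size. The number of LASSO computations is polynomial in $p$ and $k$.

*Part 2.* Fix a small $\eta>0$. Take $q=1-\eta$, $L=8k\log(1/\eta)$ and $\omega=\gamma/\log p$. Then $\gamma$ and $\omega$ are both $p^{-o(1)}$, and $n_0(\omega)=(2+\eta+o(1))\,s\log p$. For $n=\lceil n_0(\omega)/(1-\eta)^2\rceil$, the binomial tail is at most $\exp(-\eta^2n_0(\omega)/2)$, which is eventually below $\omega$. The failure probability is $\delta+o(1)$, and Theorem 5(3) bounds the number of evaluations by $p^{o(1)}$. Letting $\eta$ tend to zero sufficiently slowly completes the proof. ∎
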